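# Helly-Type Theorems for Metric Subregularity of Subsmooth Generalized Constraint Equations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a uniformly subsmooth family of constraints to a subsmooth, metrically subregular generalized constraint equation. We ask whether metric subregularity of the whole system follows from error bounds, with a common neighborhood and modulus $\tau_k$, for $k$ constraints at a time. It does if the equation is subsmooth at all nearby solutions and its linearized solution sets there have dimension at most $k$. In Hilbert spaces it does if $\tau_k<\sqrt k$, and in infinite dimensions this threshold and the resulting modulus are sharp. A threshold larger than $1$ exists for some $k$ exactly in the reflexive Banach spaces of nontrivial type.

## 1. Introduction

Let $X,Y$ be real Banach spaces, $F:X\rightrightarrows Y$ a closed multifunction, $b\in Y$, and $A\subseteq X$ a closed set. Write $S$ for the solution set of the generalized constraint equation

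$$b\in F(x),\qquad x\in A.\tag{GCE}$$

Metric subregularity of (GCE) at $a\in S$ means that, for some $\kappa,\delta>0$,

$$d(x,S)\le\kappa\big(d(b,F(x))+d(x,A)\big)\quad\forall x\in B(a,\delta).\tag{1.1}$$

Dual criteria for (1.1) are due to Zheng and Ng [1] in the convex case, and to He, Yang and Zhang [2] and Huang, He and Wei [3] in the subsmooth case. In [2], strong subregularity, where $a$ is also an isolated solution, is characterized through the linearized equation. At $z\in S$, the solution set of that equation is

$$L(z):=T_c(A,z)\cap D_cF(z,b)^{-1}(0).$$

Strong subregularity survives any further constraints that $a$ satisfies, but ordinary subregularity need not. Let $\{A_i\}_{i\in I}$ be a nonempty family of closed sets containing $a$. For $J\subseteq I$, consider

$$b\in F(x),\qquad x\in A,\qquad x\in A_i\quad(i\in J).\tag{GCE$_J$}$$

Let $S_J$ be its solution set, and put $r_J(x):=\sup_{i\in J}d(x,A_i)$, with $r_\emptyset=0$. We call (GCE$_J$) metrically subregular at $a$ if (1.1) holds with $S_J$ in place of $S$ and with $r_J(x)$ added to the residual. Given (1.1), this is equivalent (Lemma 2.3) to an estimate

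$$d(x,S_J)\le\tau\,r_J(x)\quad\forall x\in S\cap B(a,\delta).\tag{1.2}$$

Let $\tau_k$ be the infimum of all $\tau\ge1$ such that, for some $\delta>0$, (1.2) holds for every $J$ with $|J|\le k$. Define $\tau_\infty$ in the same way using all finite $J$, and $\tau_*$ using only $J=I$. We set $\inf\emptyset=\infty$ and $1/\infty=0$.

Our question is: *if the equation remains subregular under any $k$ of the constraints, does it remain so under all of them?* Assume that (GCE) is subsmooth and metrically subregular at $a$, and that the family is uniformly subsmooth at $a$. We prove the following.

**(a)** Suppose that $\dim X\le k$, or that (GCE) is subsmooth at every solution $z$ near $a$ and $\dim L(z)\le k$. Then $\tau_*\le\tau_k$. If instead $\dim L(a)>k$, there are $k+1$ convex constraints with $\tau_k<\infty=\tau_*$.

**(b)** If $X$ is a Hilbert space and $\tau_k<\sqrt k$ for a single $k\ge2$, then
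$$\tau_*\le\tau_k\sqrt{\frac{k-1}{k-\tau_k^2}}.$$
In infinite dimensions neither the threshold nor the bound can be improved. We also find the exact threshold in each finite dimension.

**(c)** For finite families in an infinite-dimensional Banach space, the threshold grows like $k^{1-1/q_0+o(1)}$, where $q_0$ is the supremum of the types of $X^*$. For infinite families, a threshold larger than $1$ exists for some $k$ exactly when $X$ is reflexive and $q_0>1$.

The criteria of [1–3], and those for collections of subsmooth sets in [4, 5], involve the normal cones of all the constraints together. We have not found a test on subsystems of bounded size for subsmooth equations.

For convex sets in $\mathbb R^n$, the first part of (a) follows from Helly's theorem applied to the sets and a ball. That argument does not carry over, since convexifying on a ball that reaches $a$ can create errors far larger than the residual. The closest work to (b) and (c) is the dimension-free Helly theorem for convex sets of Adiprasito, Bárány, Mustafa and Terpai [6], with its extension by Ivanov [7]. These results produce approximately common points, and the constants of [6] reappear here as thresholds. We also adapt Henk's generalization of Jung's inequality [8] (see also [9]) and use Maurey's sampling argument [10]. The form of (b) resembles Knabe's finite-size criterion for spectral gaps [11].

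## 2. Preliminaries

We write $B(a,\delta)$ for an open ball, $B_X$ for the closed unit ball, and $d_C$ for $d(\cdot,C)$. The dimension of a cone is that of its linear span. For a set $P$, $\operatorname{co}_kP$ consists of the convex combinations of at most $k$ elements of $P$.

The symbols $T_c$, $N_c$ and $\partial_c$ denote Clarke's tangent cone, normal cone and subdifferential. The graph of $D_cF(z,b)$ is $T_c(\operatorname{Gr}F,(z,b))$.

We use the following facts from [12, Sections 2.3 and 2.4]:

- the sum rule and the finite maximum rule for $\partial_c$;
- the inclusion $\partial_cd_C(u)\subseteq N_c(C,u)\cap B_{X^*}$ for $u\in C$;
- a minimizer over a closed set $C$ of a $c$-Lipschitz function $\varphi$ minimizes $\varphi+c\,d_C$ over the whole space;
- a local minimizer $u$ of $\varphi$ over $C$ satisfies $0\in\partial_c\varphi(u)+N_c(C,u)$.

**Lemma 2.1** (Ekeland [13]). *Let $C\subseteq X$ be closed, $\varphi:C\to[0,\infty)$ continuous, $x\in C$ and $\sigma>0$. There is $z\in C$ such that $\varphi(z)+\sigma\|z-x\|\le\varphi(x)$ and $z$ minimizes $\varphi+\sigma\|\cdot-z\|$ over $C$.*

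A Banach space has *type* $q\in[1,2]$ with constant $T$ if $\mathbb E\|\sum\pm x_j\|\le T(\sum\|x_j\|^q)^{1/q}$ for all finite sequences, the signs being independent and symmetric. Type is *nontrivial* if $q>1$. The space $X$ has nontrivial type if and only if $X^*$ does [14, Chapter 13]. Let $q_0$ be the supremum of the types of $X^*$.

**Lemma 2.2.** *(i) (Maurey–Pisier [15]) If $\dim X=\infty$, then for all $m$ and $\varepsilon>0$, $X^*$ has a subspace $(1+\varepsilon)$-isomorphic to $\ell_{q_0}^m$.*

*(ii) (James [16]) On every nonreflexive Banach space, some continuous linear functional does not attain its norm.*

**Lemma 2.3.** *Suppose that (1.1) holds. Then (GCE$_J$) is metrically subregular at $a$ if and only if (1.2) holds for some $\tau,\delta>0$.*

*Proof.* Necessity follows by restriction to $S$. Conversely, $r_J$ is $1$-Lipschitz. Applying (1.2) at almost nearest points of $S$ to $x$ gives $d(x,S_J)\le(1+\tau)d(x,S)+\tau r_J(x)$ for $x$ near $a$. Now use (1.1). □

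When $F\equiv\{b\}$ and $A=X$, we speak of the *free equation*. In that case $S=L(a)=X$.

## 3. Subsmooth Systems of Constraints

Following [2], (GCE) is *subsmooth at* $a$ if for each $\varepsilon>0$ there is $\delta>0$ such that

$$\langle u^*,x-u\rangle-\langle v^*,y-b\rangle\le\varepsilon(\|x-u\|+\|y-b\|),\qquad\langle w^*,x'-u\rangle\le\varepsilon\|x'-u\|.\tag{3.1}$$

Here $u\in S$, $x\in X$ and $x'\in A$ range over $B(a,\delta)$, and $y\in F(x)\cap B(b,\delta)$. The functionals satisfy $(u^*,-v^*)\in N_c(\operatorname{Gr}F,(u,b))$ and $w^*\in N_c(A,u)$, and all three have norm at most $1$.

The family $\{A_i\}$ is *uniformly subsmooth at* $a$ (see [5, 17]) if for each $\varepsilon>0$ there is $\delta>0$ such that $\langle u^*,x-u\rangle\le\varepsilon\|x-u\|$ for all $i$, all $x,u\in A_i\cap B(a,\delta)$, and all $u^*\in N_c(A_i,u)\cap B_{X^*}$. We need only a primal consequence, related to the notions in [18, 19].

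**Definition 3.1.** A closed set $C$ is *$\varepsilon$-convex on* a ball $U$ if every convex combination $\bar x=\sum\lambda_jx_j$ of points of $C\cap U$ satisfies
$$d(\bar x,C)\le\varepsilon\sum\lambda_j\|x_j-\bar x\|.$$
A family of sets is *almost convex at* $a$ if, for each $\varepsilon>0$, all its members are $\varepsilon$-convex on a common ball centered at $a$. The same term applies to a single set.

**Remark 3.2.** Every family of closed convex sets is almost convex. Also, $\varepsilon$-convexity on $U$ gives

$$d(u+t(y-u),C)\le2\varepsilon t\|y-u\|\quad\forall u,y\in C\cap U,\ t\in[0,1].\tag{3.2}$$

**Proposition 3.3.** *If (GCE) is subsmooth and metrically subregular at $a$, then $S$ is almost convex at $a$. If $\{A_i\}$ is uniformly subsmooth at $a$, then it is almost convex at $a$.*

*Proof.* Let $C$ be $S$ or one of the $A_i$, and let $\bar x=\sum\lambda_jx_j$ with $x_j\in C\cap B(a,\delta)$. Apply Lemma 2.1 to $\|\cdot-\bar x\|$, starting from $a$. We obtain $u\in C\cap B(a,2\delta)$ minimizing the convex function
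$$\varphi:=\|\cdot-\bar x\|+\tfrac12\|\cdot-u\|$$
over $C$. Hence $u$ minimizes $\varphi+2d_C$ over $X$.

If $C=A_i$, there is $z^*\in-\partial_c\varphi(u)$ with $z^*\in N_c(A_i,u)$ and $\|z^*\|\le2$.

If $C=S$ and $\delta$ is small, (1.1) shows that $(u,b)$ locally minimizes $\varphi(x)+2\kappa(\|y-b\|+d_A(x))$ over $\operatorname{Gr}F$. So there are $z^*\in-\partial_c\varphi(u)$, $w^*\in N_c(A,u)$ and $v^*\in Y^*$ with
$$(z^*-w^*,-v^*)\in N_c(\operatorname{Gr}F,(u,b)),\qquad\|z^*\|\le2,\qquad\|w^*\|,\|v^*\|\le2\kappa.$$

Fix $\eta\in(0,1/4)$. In both cases, subsmoothness gives $\langle z^*,x_j-u\rangle\le\eta\|x_j-u\|$ once $\delta$ is small, independently of $i$ and of the $x_j$. Therefore

$$\tfrac12\|\bar x-u\|=\varphi(u)-\varphi(\bar x)\le\langle z^*,\bar x-u\rangle\le\eta\sum\lambda_j\|x_j-\bar x\|+\eta\|\bar x-u\|.$$

It follows that $d(\bar x,C)\le4\eta\sum\lambda_j\|x_j-\bar x\|$. □

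**Proposition 3.4.** *Let $C\ni a$ be $\varepsilon$-convex on $B(a,\delta)$, let $z\in B(a,\delta/2)$, and let $x^*\in\partial_cd_C(z)$. Then*

$$\langle x^*,y-z\rangle\le-d_C(z)+4\varepsilon\|y-z\|\quad\forall y\in C\cap B(a,\delta).$$

*Proof.* Let $w\in B(a,\delta/2)$ and $t\in(0,1)$. Almost nearest points $u\in C$ to $w$ lie in $B(a,\delta)$, so (3.2) gives
$$d_C(w+t(y-w))\le(1-t)\|w-u\|+2\varepsilon t\|y-u\|.$$
Let $\|w-u\|\to d_C(w)$ and use $d_C(w)\le\|y-w\|$. Since $d_C$ is $1$-Lipschitz, we get
$$\frac{d_C(w+t(y-z))-d_C(w)}{t}\le-d_C(w)+4\varepsilon\|y-w\|+\|w-z\|.$$
The upper limit of the left side, as $w\to z$ and $t\downarrow0$, is at least $\langle x^*,y-z\rangle$. □

We name two hypotheses.

**(H)** (GCE) is subsmooth and metrically subregular at $a$, and $\{A_i\}_{i\in I}$ is almost convex at $a$.

**(D$_k$)** Either $\dim X\le k$, or at every solution $z$ in some neighborhood of $a$, (GCE) is subsmooth and $\dim L(z)\le k$.

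**Proposition 3.5.** *Assume (1.1) and (D$_k$). For each $\eta\in(0,1)$ there is $\delta>0$ such that every $z\in S\cap B(a,\delta)$ admits a subspace $E_z$ of dimension at most $k$ with*

$$d(y-z,E_z)\le\eta\|y-z\|\quad\forall y\in S\cap B(a,\delta).\tag{3.3}$$

*Proof.* If $\dim X\le k$, take $E_z=X$. Otherwise take $E_z=\operatorname{span}L(z)$. Subregularity at $a$ implies subregularity at nearby solutions. By Proposition 3.3, $S$ is therefore almost convex at each of them.

Put $\varepsilon_j=2^{-j}\eta/12$. Choose $\delta$ small enough for this to apply on $U_0:=B(a,\delta)$ and for $S$ to be $\varepsilon_0$-convex on $U_0$. Fix $y,z\in S\cap U_0$. For $j\ge1$, choose a ball $U_j$ centered at $z$ on which $S$ is $\varepsilon_j$-convex.

Starting from $t_0=1$ and $h_0=y-z$, use (3.2) repeatedly to choose $t_j\downarrow0$ and $h_j$ with
$$z+t_jh_j\in S\cap U_j,\qquad\|h_{j+1}-h_j\|\le3\varepsilon_j\|h_j\|.$$
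Then $\|h_j\|\le2\|h_0\|$, and $h_j$ converges to some $h$ with $\|h-h_0\|\le\eta\|h_0\|$.

Apply (3.1) at $z$ to the solutions $z+t_jh_j$. This shows that $h$ is polar to $N_c(A,z)$ and that $(h,0)$ is polar to $N_c(\operatorname{Gr}F,(z,b))$. The bipolar theorem gives $h\in L(z)$. □

## 4. Main Results

We first construct systems that pass the test on subsystems but are not subregular. We then prove the positive results and combine the two into exact thresholds. Throughout, $k\ge1$ is an integer.

### 4.1. Necessary Conditions for Testing on Subsystems

In this subsection we translate so that $a=0$.

**Lemma 4.1.** *Assume (1.1). Let $x_1^*,\dots,x_m^*\in B_{X^*}$ have $0$ in their convex hull and vanish at some $e\in L(0)\setminus\{0\}$. Choose $\phi\in X^*$ with $\phi(e)=1$, and put*
$$g_i(x):=\langle x_i^*,x\rangle+\phi(x)^2,\qquad A_i:=\{x:g_i(x)\le0\}.$$
*Let $\beta>0$. Suppose that for each $J$ with $1\le|J|\le k$, some unit vector $v\in L(0)$ satisfies $\langle x_i^*,v\rangle\le-\beta$ for all $i\in J$. Then the closed convex sets $A_i$ satisfy $\tau_k\le1/\beta$ and $\tau_*=\infty$.*

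*Proof.* First we show $L(0)\subseteq T_c(S,0)$. Let $h\in L(0)$, let $x_n\to0$ in $S$, and let $t_n\downarrow0$. There are $h_n\to h$ and $y_n\to0$ with $b+t_ny_n\in F(x_n+t_nh_n)$, and $d_A(x_n+t_nh_n)=o(t_n)$. By (1.1), $d_S(x_n+t_nh)=o(t_n)$.

Fix $\varepsilon\in(0,\beta/3)$, and take $J$ and $v$ as in the statement. Near $0$ we have $\|g_i'-x_i^*\|\le\varepsilon$, and hence $g_i\le(1+\varepsilon)d_{A_i}$. For $x\in S$ near $0$, put
$$s:=\max_{i\in J}\,[g_i(x)]_+/(\beta-3\varepsilon).$$
Since $v\in T_c(S,0)$, there is $v'$ with $\|v'-v\|\le\varepsilon$ and $x+sv'\in S$. For $i\in J$,
$$g_i(x+sv')\le g_i(x)-s(\beta-3\varepsilon)\le0.$$
Thus

$$d(x,S_J)\le\frac{1+\varepsilon}{\beta-3\varepsilon}\max_{i\in J}\,[g_i(x)]_+\le\frac{(1+\varepsilon)^2}{\beta-3\varepsilon}\,r_J(x).\tag{4.1}$$

There are finitely many $J$, so $\tau_k\le1/\beta$.

A convex combination of the $g_i$ equals $\phi^2$, so $S_I\subseteq\ker\phi$. Choose $x_t=te+o(t)$ in $S$ as $t\downarrow0$. Then $g_i(x_t)=o(t)$, and the first inequality of (4.1) for singletons gives $r_I(x_t)=o(t)$. However, $d(x_t,S_I)\ge(t+o(t))/\|\phi\|$. Hence $\tau_*=\infty$. □

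**Theorem 4.2.** *Assume (1.1) and $\dim L(a)>k$. Then there are $k+1$ closed convex sets containing $a$ with $\tau_k<\infty=\tau_*$.*

*Proof.* Put $m=k+1$. Choose linearly independent unit vectors $v_1,\dots,v_m\in L(0)$ and biorthogonal functionals $v_i^*$. Let
$$e=\sum_jv_j,\qquad x_i^*=c\Big(v_i^*-\frac1m\sum_jv_j^*\Big),$$
with $c>0$ so small that $x_i^*\in B_{X^*}$. The $x_i^*$ sum to zero and vanish at $e$. If $j\notin J$, then $\langle x_i^*,v_j\rangle=-c/m$ for all $i\in J$. Apply Lemma 4.1. □

**Theorem 4.3.** *For the free equation, there are families of closed convex sets containing $0$ with $\tau_*=\infty$ and the following further properties.*

*(i) If $X$ is a Hilbert space and $l$ is an integer with $k<l\le\dim X$, the family has $l$ members and $\tau_k^2\le k(l-1)/(l-k)$.*

*(ii) If $\dim X=\infty$ and $\varepsilon>0$, the family is finite and $\tau_k\le(1+\varepsilon)k^{1-1/q_0}$.*

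*(iii) If $X$ is not reflexive, the family is countable and $\tau_\infty=1$.*

*Proof.* Suppose that a finite set $P\subseteq B_{X^*}$ satisfies $|P|\le\dim X$, $0\in\operatorname{co}P$, and $d(0,\operatorname{co}_kP)\ge\beta>0$. Its elements are linearly dependent, so they vanish at a common nonzero vector. Weak* separation supplies the vectors $v$ of Lemma 4.1 for every $\beta'<\beta$. We obtain $|P|$ sets with $\tau_k\le1/\beta$ and $\tau_*=\infty$.

(i) Take $l$ unit vectors with mutual inner products $\gamma=-1/(l-1)$. They sum to zero. A convex combination of at most $k$ of them, with weights $\mu_i$, has squared norm
$$\gamma+(1-\gamma)\sum\mu_i^2\ge\frac{l-k}{k(l-1)}.$$

(ii) In $\ell_{q_0}^m$, take the normalizations of $e_i-\bar e$, where $\bar e=\frac1m\sum e_j$. They have equal norms before normalization and sum to zero. Let $\mu$ be a probability vector with at most $k$ nonzero entries.

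If $q_0>1$, then $\|\mu\|\ge k^{1/q_0-1}$ and $\|\bar e\|\to0$ as $m\to\infty$. If $q_0=1$, then $\|\mu-\bar e\|\ge2(1-k/m)$ and $\|e_i-\bar e\|\le2$. In both cases $\beta$ can be made arbitrarily close to $k^{1/q_0-1}$. Transfer these vectors to $X^*$ by Lemma 2.2(i).

(iii) Write $X=\mathbb Re\oplus Z$ with $Z$ a closed hyperplane. By Lemma 2.2(ii), there is $\psi\in Z^*$ of norm one that does not attain its norm. For $j\ge2$, put
$$A_j:=\{te+z:\ z\in Z,\ \psi(z)\ge t^2,\ \psi(z)\ge(1-1/j)\|z\|\}.$$
These closed convex sets decrease, so $\tau_\infty=1$. Their intersection is $\{0\}$. A unit vector $z_j\in Z$ with $\psi(z_j)\ge1-1/j$ gives $te+2t^2z_j\in A_j$. Hence $r_I(te)\le2t^2$, and $\tau_*=\infty$. □

Some regularity of the sets is also necessary.

**Example 4.4.** Consider the free equation. Take $e\ne0$ and distinct points $v_1,\dots,v_m$, $m\ge2$, with least and greatest mutual distances $\rho_-$ and $\rho_+$. Put
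$$c_{j,i}=2^{-j}e+8^{-j}v_i,\qquad C=\{0\}\cup\{c_{j,i}:j\ge j_0,\ i\le m\}.$$
For large $j_0$, these points are distinct, and $c_{j,i}$ is at distance at least $8^{-j}\rho_-$ from the rest of the compact set $C$. Let $A_i:=C\setminus\{c_{j,i}:j\ge j_0\}$.

Let $J$ be a nonempty proper subset of $I$, and let $c$ be a nearest point of $C$ to $x$. If $c\in S_J$, then $d(x,S_J)\le r_J(x)$. Otherwise $c=c_{j,i}$ with $i\in J$, and
$$r_J(x)\ge\max\{\|x-c\|,\,8^{-j}\rho_-/2\},\qquad d(x,S_J)\le\|x-c\|+8^{-j}\rho_+.$$
So $\tau_{m-1}\le1+2\rho_+/\rho_-$. Yet $S_I=\{0\}$ and $r_I(c_{j,1})\le8^{-j}\rho_+$, so $\tau_*=\infty$.

Thus (a) fails for arbitrary closed sets even in $\mathbb R$. With orthonormal $v_i$ we have $\tau_{m-1}\le3$ for every $m$, so (b) fails as well.

### 4.2. Sufficient Conditions for Testing on Subsystems

The first lemma converts the failure of an error bound into a finite configuration of functionals.

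**Lemma 4.5.** *Assume (H). Let $l\in\mathbb N\cup\{\infty\}$, $\tau>\tau_k$ and $1/\tau_l<\sigma<1$. For all $\eta,\delta>0$ there are $z\in S\cap B(a,\delta)$ with $z\ne a$, a finite set $P\subseteq B_{X^*}$ with $|P|\le l$, and $z^*\in2B_{X^*}$ such that:*

*(i) $\|x^*+z^*\|\le\sigma$ for some $x^*\in\operatorname{co}P$;*

*(ii) for each $x^*\in\operatorname{co}_kP$ there is $y\in S\cap B(a,\delta)$, $y\neq z$, with*
$$\langle x^*+tz^*,z-y\rangle\ge(1/\tau-\eta)\|z-y\|\quad\forall t\in[0,1];$$

*(iii) $\langle x^*+z^*,a-z\rangle\le\eta\|a-z\|$ for all $x^*\in\operatorname{co}P$.*

*Proof.* Put $\varepsilon=\eta/12$. Using Proposition 3.3, shrink $\delta$ so that $S$ and all the $A_i$ are $\varepsilon$-convex on $B(a,\delta)$. We may also assume that (1.2) holds there for all $|J|\le k$ with a constant smaller than $\tau$.

Since $\tau_l>1/\sigma$, there are a finite $K\subseteq I$ with $|K|\le l$ and a point $x\in S$ such that
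$$\|x-a\|<\frac{\delta}{2(1+\tau)},\qquad r_K(x)<\sigma\,d(x,S_K).$$
Lemma 2.1 gives $z\in S$ minimizing $r_K+\sigma\|\cdot-z\|$ over $S$, with
$$\|z-x\|<d(x,S_K)\le\|x-a\|.$$
Consequently $r:=r_K(z)>0$, $z\ne a$, and $\|z-a\|<\delta/(1+\tau)<\delta/2$.

The point $z$ minimizes $r_K+\sigma\|\cdot-z\|+2d_S$ over $X$. Let $K_0:=\{i\in K:d_{A_i}(z)=r\}$. The sum and maximum rules give $x_i^*\in\partial_cd_{A_i}(z)$ for $i\in K_0$ and $z^*\in2\partial_cd_S(z)$ such that (i) holds with $P=\{x_i^*:i\in K_0\}$. By Proposition 3.4,

$$\langle x_i^*,y-z\rangle\le-r+4\varepsilon\|y-z\|,\qquad\langle z^*,y-z\rangle\le8\varepsilon\|y-z\|\tag{4.2}$$

for $y\in S\cap A_i\cap B(a,\delta)$. Taking $y=a$ proves (iii).

Let $J\subseteq K_0$ with $1\le|J|\le k$. Since $r_J(z)=r$, there is $y\in S_J$ with $0<\|y-z\|\le\tau r$. As $r\le\|z-a\|$, we have $y\in B(a,\delta)$. Now (4.2) gives, for $i\in J$ and $t\in[0,1]$,
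$$\langle x_i^*+tz^*,z-y\rangle\ge r-\eta\|z-y\|\ge(1/\tau-\eta)\|z-y\|.$$
Taking convex combinations proves (ii). □

The next lemma passes from finite to infinite families. The sets need not be weakly closed, so we iterate an approximate intersection argument.

**Lemma 4.6.** *Assume (H). Then $\tau_*\le\tau_\infty$ if $I$ is finite, if $X$ is reflexive, or if (D$_k$) holds for some $k$.*

*Proof.* The finite case is immediate. In the other cases, let $\tau>\tau_\infty$ and $0<\varepsilon<1/(11\tau)$. Choose $\delta$ so that the following hold on $B(a,\delta)$:

- $S$ and all the $A_i$ are $\varepsilon$-convex;
- (1.2) holds for all finite $J$ with a constant smaller than $\tau$;
- (3.3) holds with $\eta=\varepsilon$ for reflexive subspaces $E_z$ (take $E_z=X$ if $X$ is reflexive).

Let $x\in S$ satisfy $\|x-a\|<\delta/(1+\tau)$ and $R:=\tau r_I(x)>0$. For each finite $J$, choose $y_J\in S_J$ with $\|y_J-x\|\le R$. Then $y_J\in B(a,\delta)$, so there is $h_J\in E_x$ with $\|y_J-x-h_J\|\le2\varepsilon R$. The bounded net $(h_J)$, ordered by inclusion, has a weak cluster point $h$.

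Fix $i\in I$. By Mazur's theorem, some convex combination $\bar y$ of points $y_J$ with $i\in J$ satisfies $\|x+h-\bar y\|\le3\varepsilon R$. By $\varepsilon$-convexity, $\bar y$ is within $2\varepsilon R$ of both $S$ and $A_i$. Hence $\|h\|\le(1+3\varepsilon)R$, and $x+h$ is within $5\varepsilon R$ of $S$ and of every $A_i$.

Choose $x'\in S$ within $6\varepsilon R$ of $x+h$. Then
$$\|x'-x\|\le(1+9\varepsilon)\tau\,r_I(x),\qquad r_I(x')\le11\varepsilon\tau\,r_I(x).$$

Put $\tau'=(1+9\varepsilon)\tau/(1-11\varepsilon\tau)$. If $\|x-a\|<\delta/((1+\tau)(1+\tau'))$, this step can be repeated without leaving $B(a,\delta/(1+\tau))$. The iterates reach or converge to a point of $S_I$ within $\tau'r_I(x)$ of $x$. Let $\varepsilon\downarrow0$ and then $\tau\downarrow\tau_\infty$. □

**Theorem 4.7.** *Assume (H) and (D$_k$). Then $\tau_*\le\tau_\infty=\tau_k$.*

*Proof.* By Lemma 4.6, it suffices to exclude $\tau_k<\tau_\infty$. In that case choose $\tau_k<\tau<1/\sigma<\tau_\infty$. Then choose $\eta\in(0,1)$ so small that

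$$\frac{1/\tau-4\eta}{1+\eta}>\max\Big\{\sigma,\frac{4\eta}{1-\eta}\Big\}.\tag{4.3}$$

Take $\delta$ from Proposition 3.5 and apply Lemma 4.5 with $l=\infty$. Put $E=E_z$, and let $Q\subseteq E^*$ be the polytope formed by the restrictions of $x^*+z^*$, $x^*\in\operatorname{co}P$. These functionals have norm at most $3$ on $X$.

By (3.3), the unit vectors in the directions $z-y$ and $a-z$ in Lemma 4.5 lie within $\eta$ of $E$. In particular, $E\ne\{0\}$.

A boundary point of $Q$ lies in a supporting hyperplane. By Carathéodory's theorem in that hyperplane, it comes from some $x^*\in\operatorname{co}_kP$. Part (ii) of Lemma 4.5 therefore shows that its norm is at least the left side of (4.3).

If $0\notin Q$, a point of least norm in $Q$ is a boundary point. By part (i) its norm is at most $\sigma$, which contradicts (4.3).

Suppose that $0\in Q$. Part (iii) gives $e\in E$ with $\|e\|\ge1-\eta$ and $\langle w^*,e\rangle\le4\eta$ for all $w^*\in Q$. Choose a unit vector $e^*\in E^*$ with $\langle e^*,e\rangle=\|e\|$. The last point of $Q$ on the ray $\mathbb R_+e^*$ is a boundary point of norm at most $4\eta/(1-\eta)$. This again contradicts (4.3). □

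**Theorem 4.8.** *Assume (H), and let $X$ be a Hilbert space. For $2\le k\le l\le\infty$ with $k$ finite,*

$$\frac{l}{l-1}\Big(1-\frac1{\tau_l^2}\Big)\le\frac{k}{k-1}\Big(1-\frac1{\tau_k^2}\Big),\tag{4.4}$$

*where $l/(l-1)=1$ for $l=\infty$. In particular, if $\tau_k<\sqrt k$, then (GCE$_I$) is metrically subregular at $a$ and*

$$\tau_*\le\tau_k\sqrt{\frac{k-1}{k-\tau_k^2}}.\tag{4.5}$$

*Proof.* We may assume $\tau_k<\infty$ and $\tau_l>1$. Apply Lemma 4.5 with $\tau>\tau_k$, $1/\tau_l<\sigma<1$ and $0<\eta<1/\tau$. Put
$$s_j:=\min\{\|x^*+tz^*\|:x^*\in\operatorname{co}_jP,\ 0\le t\le1\}.$$
Then $s_j\le1$, $s_k\ge1/\tau-\eta$, and $s_j\le\sigma$ for $j\ge|P|$. We claim that

$$s_{j-1}^2-s_j^2\le\frac{1-s_j^2}{(j-1)^2}\qquad(j\ge3).\tag{4.6}$$

Let $s_j$ be attained at $w^*=x^*+tz^*$. If $x^*\in\operatorname{co}_{j-1}P$, the claim is trivial. Otherwise $x^*=\sum_{i=1}^j\lambda_ix_i^*$ with $x_i^*\in P$ and all $\lambda_i>0$.

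By minimality, $w^*$ is orthogonal to each $x_i^*-x^*$. Comparison with $t=0$ gives $\|x^*\|\ge s_j$, so
$$\sum\lambda_i\|x_i^*-x^*\|^2=\sum\lambda_i\|x_i^*\|^2-\|x^*\|^2\le1-s_j^2.$$
Deleting $x_i^*$ and renormalizing the weights replaces $x^*$ by $x^*-\frac{\lambda_i}{1-\lambda_i}(x_i^*-x^*)$. By orthogonality,
$$s_{j-1}^2-s_j^2\le\frac{\lambda_i^2}{(1-\lambda_i)^2}\|x_i^*-x^*\|^2.$$
Multiply by $(1-\lambda_i)^2/\lambda_i$ and sum over $i$. The Cauchy–Schwarz inequality gives $\sum(1-\lambda_i)^2/\lambda_i\ge(j-1)^2$, and (4.6) follows.

Inequality (4.6) says that $\frac j{j-1}(1-s_j^2)$ is nonincreasing for $j\ge2$. Comparing $k$ with $\max\{k,|P|\}\le l$, we obtain
$$\frac l{l-1}(1-\sigma^2)\le\frac k{k-1}\big(1-(1/\tau-\eta)^2\big).$$
Let $\eta\downarrow0$, $\tau\downarrow\tau_k$ and $\sigma\downarrow1/\tau_l$ to get (4.4). The case $l=\infty$ and Lemma 4.6 give (4.5). □

**Example 4.9.** Consider the free equation in a Hilbert space, with the half-spaces $\langle e_i,x\rangle\le0$. Let the $e_i$ be unit vectors with equal mutual inner products $\gamma<1$. We may take $l$ vectors with $\gamma>-1/(l-1)$ if $\dim X\ge l$, or a sequence with $\gamma\ge0$ if $\dim X=\infty$.

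For $|J|=j\geq1$, put $w=\sum_{i\in J}e_i$ and $\beta_j=1+(j-1)\gamma$. Then $\|w\|^2=j\beta_j$, and $x-r_J(x)w/\beta_j\in S_J$ for every $x$. For $t>0$,
$$r_J(tw)=r_I(tw)=t\beta_j,\qquad d(tw,S_J)=d(tw,S_I)=t\|w\|.$$
Hence $\tau_j^{-2}=\gamma+(1-\gamma)/j$, and both sides of (4.4) equal $1-\gamma$. For the sequence, $\tau_*^{-2}=\gamma$, so (4.5) is an equality when $\gamma>0$. When $\gamma=0$, we have $\tau_k=\sqrt k$ for all $k$, while $\tau_*=\infty$.

**Theorem 4.10.** *Assume (H), and let $X^*$ have type $q>1$ with constant $T$. Then*
$$\frac1{\tau_\infty}\ge\frac1{\tau_k}-\frac{2T}{k^{1-1/q}}.$$
*If $\tau_k<k^{1-1/q}/(2T)$, and $I$ is finite or $X$ is reflexive, then (GCE$_I$) is metrically subregular at $a$.*

*Proof.* We may assume $\tau_k<\infty$ and $\tau_\infty>1$. Apply Lemma 4.5 with $l=\infty$, and take $x^*$ from part (i). Let $\xi_1,\dots,\xi_k$ be independent $P$-valued random vectors with mean $x^*$. By symmetrization,
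$$\mathbb E\Big\|\sum(\xi_j-x^*)\Big\|\le2\,\mathbb E\Big\|\sum\pm\xi_j\Big\|\le2Tk^{1/q}.$$
So some element of $\operatorname{co}_kP$ lies within $2Tk^{1/q-1}$ of $x^*$. Parts (i) and (ii) yield
$$1/\tau-\eta\le\sigma+2Tk^{1/q-1}.$$
Let $\eta\downarrow0$, $\tau\downarrow\tau_k$ and $\sigma\downarrow1/\tau_\infty$. The last assertion follows from Lemma 4.6. □

### 4.3. Helly Numbers and Exact Thresholds

Theorems 4.2 and 4.7 determine how many constraints must be tested for a given equation.

**Corollary 4.11.** *Let (GCE) be metrically subregular at $a$. Suppose that at all solutions $z$ near $a$ it is subsmooth and $\dim L(z)\le\dim L(a)<\infty$. Then $\tau_k<\infty$ implies $\tau_*<\infty$ for every family that is almost convex at $a$ if and only if $k\ge\dim L(a)$.*

We do not determine this number when $\dim L(z)$ exceeds $\dim L(a)$ at solutions arbitrarily close to $a$. In that case the two theorems give only lower and upper bounds.

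**Corollary 4.12.** *For $i=1,\dots,m$, let $f_i$ be a $C^1$ map from $\mathbb R^n$ into a Banach space, and let $K_i$ be a closed convex set containing $f_i(a)$. If every subsystem of at most $n$ of the constraints $f_i(x)\in K_i$ is metrically subregular at $a$, with residual $\max_i d(f_i(x),K_i)$, then so is the whole system.*

*Proof.* Put $A_i=f_i^{-1}(K_i)$. Subregularity of the single constraints and local Lipschitz continuity make $d(f_i(x),K_i)$ comparable to $d(x,A_i)$ near $a$. Given $\varepsilon>0$, convex combinations $\bar x$ of points $x_j$ sufficiently near $a$ satisfy
$$\Big\|f_i(\bar x)-\sum\lambda_jf_i(x_j)\Big\|\le\varepsilon\sum\lambda_j\|x_j-\bar x\|.$$
Since $K_i$ is convex, the family $\{A_i\}$ is almost convex at $a$. Apply Theorem 4.7 to the free equation. □

**Definition 4.13.** The *threshold* $\theta_k(X)$ is the infimum of $\tau_k$ over all systems in $X$ that satisfy (H), have finite $I$, and are not metrically subregular at $a$.

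**Corollary 4.14.** *(i) $\theta_k(X)=\infty$ if and only if $\dim X\le k$.*

*(ii) Let $X$ be a Hilbert space and $k\ge2$. If $k<\dim X=n<\infty$, then $\theta_k(X)=\sqrt{k(n-1)/(n-k)}$. If $\dim X=\infty$, then $\theta_k(X)=\sqrt k$.*

*(iii) If $\dim X=\infty$, then*
$$\lim_{k\to\infty}\frac{\log\theta_k(X)}{\log k}=1-\frac1{q_0}.$$
*If moreover $q_0=1$, then $\theta_k(X)=1$ for every $k$.*

*Proof.* Part (i) follows from Theorems 4.2 and 4.7.

For (ii), the upper bounds come from Theorem 4.3(i), with $l=n$ or $l\to\infty$. For the lower bounds, a system that is not subregular has $\tau_\infty=\infty$. In dimension $n$ it also has $\tau_n=\infty$, by Theorem 4.7. Now apply (4.4).

For (iii), Theorem 4.3(ii) gives $1\le\theta_k(X)\le k^{1-1/q_0}$. If $q_0>1$, Theorem 4.10 gives $\theta_k(X)\ge c_qk^{1-1/q}$, with $c_q>0$, for every $q\in(1,q_0)$. □

For example, the dual of $L^p[0,1]$, $1<p<\infty$, has type $q_0=\min\{2,p/(p-1)\}$. The same two bounds show that its threshold $\theta_k(L^p)$ has exact order $k^{1/\max\{2,p\}}$.

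**Corollary 4.15.** *For a Banach space $X$, the following are equivalent:*

*(i) $X$ is reflexive and has nontrivial type;*

*(ii) for every $\tau>1$ there is $k$ such that every system in $X$ satisfying (H) and $\tau_k\le\tau$ is metrically subregular at $a$;*

*(iii) the assertion of (ii) holds for some $\tau>1$.*

*If only finite families are admitted, then (ii) and (iii) are each equivalent to $X$ having nontrivial type.*

*Proof.* Theorem 4.10 gives (i)⇒(ii), and does not use reflexivity for finite families. The implication (ii)⇒(iii) is clear.

If $X$ has no nontrivial type, then $\dim X=\infty$ and $q_0=1$. Theorem 4.3(ii) then contradicts (iii) with a finite family. If $X$ is not reflexive, Theorem 4.3(iii) contradicts (iii) with a countable family. □
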